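# CENTERING STEPS ARE NECESSARY FOR THE LOW COMPLEXITY OF PRIMAL AFFINE-SCALING METHODS

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider primal methods for linear programs with $n$ variables in which each step adds an arbitrary multiple of the affine-scaling direction to a fraction $\theta\in[0,1]$ of the Newton centering step. We show that, if these fractions sum to at most $\Theta$, then attaining precision $t$ from a central point takes
$$\Omega\big(\min\{n,\ \sqrt n\,t+nt^2/(1+\Theta)\}\big)$$
steps in the worst case, however the steps are chosen. Here $4\le t\le\kappa\sqrt n$ for an absolute constant $\kappa>0$. A simple method needs only $O(\sqrt n\,t+nt^2/\Theta)$ steps, so the bound has the exact order when $\Theta\ge t^2$, and also when $t$ is fixed and $\Theta\ge1$. In particular, pure affine scaling can need $\Omega(n)$ steps under every step-size rule, and Todd's low-complexity algorithm can spend a constant fraction of its iterations on centering.

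**Key Words:** linear programming, interior-point method, affine scaling, path-following method, lower bound.

## 1 Introduction

Many primal interior-point methods for linear programming are built from two directions. The affine-scaling direction of Dikin [6] reduces the cost, and the centering direction moves away from the boundary. Dikin's method uses only the first. Barnes, Chopra and Jensen [2] alternate between the two, and barrier methods (e.g. Roos and Vial [11], Gonzaga [7], den Hertog, Roos and Vial [8]) mix them in every step.

Todd's low-complexity algorithm [12] centers only when a proximity test fails. It attains precision $t$ in $O(\sqrt n\,t)$ iterations on a problem with $n$ variables. Todd and Vial [13] proved that, after an initial phase, it takes no more than three centering steps in a row. In their experiments it took none at all after that phase, and they could not explain this self-centering. They also asked whether the rate $1-\text{constant}/\sqrt n$ could be credited directly to the affine-scaling steps, for which they could establish only $1-\text{constant}/n$. Behind both points lies one question: how much centering does the $O(\sqrt n\,t)$ bound require?

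In this paper we answer this question in the worst case. We allow any mixture of the two directions, chosen with full knowledge of the problem, provided that the iterates stay strictly feasible and each step contains between zero and one full Newton centering step. For fixed precision, the number of steps needed with a total of $\Theta$ centering steps is of exact order $n/\Theta$, for all $1\le\Theta\le\sqrt n$. We also obtain a worst-case converse to the theorem of Todd and Vial. On suitable problems, *every* method of this kind that takes $O(\sqrt n\,t)$ steps centers in a constant fraction of them, and a constant fraction of its iterates lie within a bounded distance of the central path.

The earlier lower bounds closest to ours restrict the start, the step rule or the location of the iterates. Megiddo and Shub [9] found affine-scaling trajectories that visit exponentially many vertices, starting near the boundary. Powell [10] showed that Karmarkar's algorithm with line searches can take order $n$ iterations on a polygon with $n$ sides. Todd and Ye [14] gave a bound of order $n^{1/3}$ for long-step primal-dual algorithms, and Bertsimas and Luo [4] showed that the square-root bound is tight for several potential reduction algorithms. The bounds of Deza, Nematollahi and Terlaky [5] and Allamigeon et al. [1] assume that the iterates stay near the central path. We take from Powell the use of a polygon to slow down iterates near the boundary, and from [5] the use of repeated constraints to position the central path.

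Section 2 constructs our problems and shows that, without centering, quick progress along the boundary forces the iterates ever closer to it. Section 3 deduces the lower bound and its consequences for the algorithms above. Section 4 gives the method that attains the bound and describes the range of parameters that remains open.

## 2 Preliminary Results

Our problem is
$$(\mathrm P)\qquad \min\{c^Tx:\ Ax=b,\ x\ge0\},$$
where $A$ is $m\times n$ of rank $m$, and both (P) and its dual have strictly feasible solutions. For $\mu>0$, the central point $x(\mu)$ minimizes $c^Tx/\mu-\sum_j\ln x_j$ over the strictly feasible points. Hence
$$\sum_j \frac{x'_j}{x_j(\mu)}=n+\frac{c^T(x'-x(\mu))}{\mu}\qquad\text{for all feasible }x'. \tag{1}$$
The *gap* of a feasible point is the excess of its cost over the optimal value. The point has *precision* $t$ if its gap is at most $2^{-t}$. By (1), the gap of $x(\mu)$ is at most $n\mu$, so $x(1/n)$ is a natural starting point.

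Let $x$ be strictly feasible, $X=\operatorname{diag}(x)$, and $e$ the vector of ones. As in [13], $e_p$ and $\bar c_p$ are the projections of $e$ and $Xc$ onto the null space of $AX$. We consider steps
$$x^+=x+X(\theta e_p-\beta\bar c_p)>0,\qquad 0\le\theta\le1,\quad \beta\in\mathbb R. \tag{2}$$
With $\theta=0$ this is an affine-scaling step of any feasible length. With $\beta=\theta/\mu$ it is the fraction $\theta$ of the projected Newton step towards $x(\mu)$. If $\beta$ is chosen to keep the cost unchanged, it is a constant-cost centering step.

We also allow an *exact centering step*. This replaces $x$ by the minimizer $\hat x$ of $-\sum_j\ln x_j$ among strictly feasible points of the same cost, and we assign it the value $\theta=1$. A *run* is a finite sequence of steps of these two kinds. Its *total centering* is the sum of its $\theta$'s.

Continuous affine-scaling trajectories become straight lines when points are represented by their barrier gradients (Bayer and Lagarias [3]). Our first result gives the error that a discrete step makes in this representation. The important feature is its sign.

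**Proposition 1** *Let $x^+$ be given by (2), and let $E_j:=(x_j^+-x_j)^2/(x_j^2x_j^+)\ge0$. If $Av=0$, then*
$$\sum_j v_j\frac{x_j^+-x_j}{x_j^2}=\theta\sum_j\frac{v_j}{x_j}-\beta c^Tv, \tag{3}$$
$$\sum_j\frac{v_j}{x_j^+}=(1-\theta)\sum_j\frac{v_j}{x_j}+\beta c^Tv+\sum_jv_jE_j. \tag{4}$$

**Proof:** The vector $X^{-1}v$ lies in the null space of $AX$. Taking its inner product with $X^{-1}(x^+-x)$ gives (3). Then (4) follows from $1/x_j^+=1/x_j-(x_j^+-x_j)/x_j^2+E_j$. $\square$

We now construct the problems. Let $B:=10^4$ and $t\ge4$. Let $J=4^I$, with $I$ an integer, satisfy
$$4^7\le J\le\frac{\sqrt n}{50B^2t}. \tag{5}$$
Put $T:=(t\ln2)/2$ and $\ell:=BJ/\sqrt n$, so that $\ell\le1/(50Bt)$. For $0\le i\le I$ put
$$\ell_i:=2^{-i}\ell,\qquad J_i:=4^iJ,\qquad h_i:=\frac{\ell_i}{J_i},\qquad P_i:=\frac{B^2}{2h_i^2}=\frac{64^i\,n}{2}.$$

Tile the real line by *cells*. Each cell consists of consecutive *blocks* $0,1,\dots,I$ of lengths $\ell_0,\dots,\ell_I$, closed on the left and open on the right. In block $i$, mark $J_i$ points with spacing $h_i$, beginning at its left end. Let $S$ be the set of marks in $[-1,T+1]$.

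A cell has length between $\ell$ and $2\ell$, and contains between $J^2$ and $\frac43J^2$ marks. Thus $|S|\le2J^2t/\ell$, and by (5) we have $N:=n-|S|-2\ge3n/4$. Consecutive marks are at most $h_0\le\ell_I/100$ apart. A half-open interval of length $r\le\ell$ contains at most $\frac43J^2$ marks, so for every $\xi$,
$$\sum_{\sigma\in S,\ |\sigma-\xi|\ge r}\frac1{(\sigma-\xi)^2}\le\frac{5J^2}{r^2}\qquad(0<r\le\ell). \tag{6}$$

The problem has two free variables, $w$ and $q$:
$$(\mathrm P_J)\qquad\begin{aligned}\min\quad&q\\ &x_\sigma:=\tfrac12\big(q\exp(\sigma)+\exp(-\sigma)\big)-w\ge0\qquad(\sigma\in S),\\ &w\ge0\quad(\text{repeated }N\text{ times}),\\ &0\le q\le1.\end{aligned}$$
Taking the $n$ slacks as the vector $x$ puts it in the form (P), with $m=n-2$. The feasible region is bounded and has strictly feasible points, so our assumptions hold. The optimal value is $0$.

The lines $x_\sigma=0$ are tangent to the parabola $q=w^2$, and the repeated constraint pushes the central path towards them. We shall see that passing a block quickly, with little centering, brings the iterates so close to the boundary that they must pass the sides of the next block almost one at a time. The last block has $J^2$ sides.

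For a strictly feasible $x$, define its *position* $\xi:=-\frac12\ln q>0$. Precision $t$ then means $\xi\ge T$. Let
$$\eta:=\frac w{\sqrt q},\qquad y_\sigma:=\frac{x_\sigma}{\sqrt q}=\cosh(\sigma-\xi)-\eta,$$
$$f:=\sum_{\sigma\in S}\frac1{x_\sigma},\qquad F(x):=\sqrt q\,f=\sum_{\sigma\in S}\frac1{y_\sigma},\qquad\rho:=f-\frac Nw.$$

Let $v$ be the change in $x$ caused by decreasing $w$ by one. Then $Av=0$, $c^Tv=0$ and $\sum_jv_j/x_j=\rho$. In particular, $\rho=0$ at central points and after exact centering steps.

We call a strictly feasible $x$ *pressed* if $\rho\ge0$ and $\xi\le T$. For such a point some $\sigma\in S$ is within $h_0$ of $\xi$, so $\eta<\cosh h_0$ and
$$F(x)\ge N/\eta\ge P_0. \tag{7}$$
The next result shows that a large value of $F$ limits the reach of every step.

**Proposition 2** *Suppose $x$ is pressed and $F(x)\ge P_i$. Let either*

*a) $r=\ell_i/100$; or*

*b) $r=h_i$, where $\xi$ lies in block $i$ of some cell, at distance at least $\ell_i/10$ from both ends of the block.*

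*Then the terms with $|\sigma-\xi|<r$ contribute at least $.99F(x)$ to $F(x)$, and $|\eta-1|\le r^2$. Moreover, every step (2) from $x$ satisfies $|\xi^+-\xi|<2r$ and $|\eta^+-1|\le r^2$.*

**Proof:** In both cases, each point of $[\xi-3r,\xi+3r]$ is within $r/2$ of $S$. We have $\cosh a-\cosh a'\ge(a^2-a'^2)/2$ for $|a|\ge|a'|$. Hence every strictly feasible $x'$ with position in this interval satisfies
$$\eta'<\cosh(r/2),\qquad y'_\sigma\ge(\sigma-\xi')^2/3\quad\text{whenever }|\sigma-\xi'|\ge r. \tag{8}$$

Let $Q:=\{\sigma\in S:|\sigma-\xi|<r\}$ and $F:=F(x)$. In case (a), (6) and (8) show that the terms outside $Q$ contribute at most $15J^2/r^2\le15\cdot10^4/h_i^2$ to $F$. In case (b), those in the same block contribute at most $10/h_i^2$, and the others at most $15J^2/(\ell_i/10)^2\le1500/h_i^2$. Either total is below $P_i/100$, which proves the first claim.

In case (a), $|Q|\le3J^2$ and $Fr^2\ge5000J^2$. In case (b), $|Q|\le2$ and $Fr^2\ge B^2/2$. So in both cases
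$$|Q|/F\le r^2/100. \tag{9}$$
Some $\sigma\in Q$ has $y_\sigma\le|Q|/(.99F)\le r^2/10$. Since $1-\eta\le y_\sigma$, this and (8) give $|\eta-1|\le r^2$.

Now consider a step with $|\xi^+-\xi|\le3r$. Then (8) applies to $x^+$, and gives $w^+\le2w$. By (3),
$$\sum_{\sigma\in S}\frac{x_\sigma^+}{x_\sigma^2}=f+\theta\rho+\frac{N(w^+-w)}{w^2}\le f+\rho+\frac Nw=2f.$$
Every term on the left is positive, and $\sum_{\sigma\in Q}x_\sigma^{-2}\ge(.99f)^2/|Q|$. Therefore some $\sigma\in Q$ has $x_\sigma^+\le3|Q|/f$, and (9) yields $y_\sigma^+\le r^2/10$. By (8), $|\sigma-\xi^+|<r$, so $|\xi^+-\xi|<2r$. The bound on $\eta^+$ follows as for $\eta$.

Finally, suppose a step had $|\xi^+-\xi|>3r$. Scaling down $\theta$ and $\beta$ together would give a step (2) with $|\xi^+-\xi|=3r$, which we have just excluded. $\square$

Next we bound the effect of the errors $E_j$ from below. Let $a(x):=(x_\sigma^{-1/2})_{\sigma\in S}$, so that $\|a(x)\|^2=f$. Let $\omega(x,x')\in[0,\pi/2]$ be the angle between $a(x)$ and $a(x')$. This is the Bhattacharyya angle familiar from statistics, and it satisfies the triangle inequality.

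**Proposition 3** *If $x$ is pressed and $x^+$ is given by (2), then*
$$\rho^+\ge(1-\theta)\rho+\tfrac12f\sin^2\omega(x,x^+). \tag{10}$$

**Proof:** Let $E_S:=\sum_{\sigma\in S}E_\sigma$ and $\delta:=w^+-w$. By (4),
$$\rho^+=(1-\theta)\rho+E_S-\frac{N\delta^2}{w^2w^+}.$$
We first show that the last fraction is at most $E_S/2$. By (7), proposition 2(a) applies with $i=0$. It shows that the fraction is at most $2n\delta^2/q^{3/2}$. It also shows that $x_\sigma$ and $x_\sigma^+$ are at most $5\ell^2\sqrt q$ whenever $|\sigma-\xi|\le3\ell$.

Writing $s=\sigma-\xi$, we have
$$x_\sigma^+-x_\sigma=\delta(\exp(s)-1)+\lambda\exp(s),$$
where $\lambda$ does not depend on $\sigma$. The two terms have a nonnegative product either for all $s>0$ or for all $s<0$. On that side there are at least $J^2$ marks with $\ell\le|s|\le3\ell$, and each has $|x_\sigma^+-x_\sigma|\ge|\delta|\ell/2$. Hence
$$E_S\ge\frac{J^2\delta^2\ell^2/4}{(5\ell^2\sqrt q)^3}=\frac{n\delta^2}{500B^2\ell^2q^{3/2}}\ge\frac{5n\delta^2}{q^{3/2}}.$$
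Thus $\rho^+\ge(1-\theta)\rho+E_S/2$. It remains to note that
$$E_S=\sum_{\sigma\in S}x_\sigma^+\Big(\frac1{x_\sigma^+}-\frac1{x_\sigma}\Big)^2\ge\|a(x^+)-a(x)\|^2\ge\|a(x)\|^2\sin^2\omega(x,x^+).\qquad\square$$

A *crossing* of a cell is a run $x^0,\dots,x^l$, with positions $\xi_0,\dots,\xi_l$, such that:

- $x^0,\dots,x^{l-1}$ are pressed and have their positions in the cell;
- $\xi_0$ is within $\ell/50$ of the left end of the cell;
- $\xi_l$ lies to the right of the cell.

The positions need not be monotone. We call the crossing *short* if $l<J^2/10^4$.

**Proposition 4** *A short crossing has total centering greater than $1/2$. It also has an iterate $x^k$, $k<l$, with $F(x^k)<P_I$.*

**Proof:** Let $\zeta_i$ be the point one quarter of the way along block $i$. Consider the statement

$(H_i)$: there is an index $k_i<l$ with $\xi_{k_i}<\zeta_i$ and $F(x^k)\ge P_i$ for all $k_i\le k<l$.

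Suppose $(H_i)$ holds. For $s=0,1,\dots,J_i/8$, let $k(s)$ be the first index after $k_i$ whose position is at least $\zeta_i+4sh_i$. These checkpoints lie in the middle half of the block.

The step leading to $x^{k(s)}$ changes the position, so it has the form (2). By proposition 2(a), it starts within $\ell_i/50$ of the checkpoint. Hence proposition 2(b) applies to it, and
$$\zeta_i+4sh_i\le\xi_{k(s)}<\zeta_i+(4s+2)h_i.$$
So the indices $k(s)$ are strictly increasing and less than $l$, and their positions are more than $2h_i$ apart.

By proposition 2(b) again, $a(x^{k(s)})$ and $a(x^{k(s+1)})$ have 99% of their squared norms on disjoint sets of components. The cosine of their angle is therefore at most $.2$, and the angle exceeds $1$. Writing $\omega_k:=\omega(x^k,x^{k+1})$ and $k':=k(J_i/8)$, we conclude that $(H_i)$ implies
$$l\ge J_i/8\qquad\text{and}\qquad\sum_{k<k'}\omega_k\ge J_i/8. \tag{11}$$
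Since $J_I=J^2$, the statement $(H_I)$ is false for a short crossing. Its failure for $k_I=0$ is the second claim.

Suppose now that the total centering is at most $1/2$. Then there is no exact centering step, and $\prod_k(1-\theta_k)\ge1/2$. Let $\phi$ be the least value of $N/w$ at $x^0,\dots,x^{l-1}$. The cell is shorter than $2\ell$ and $\eta<\cosh h_0$, so $\sqrt q\,\phi\ge n/2$ at each of these iterates.

Put $G_k:=\rho_k+\phi$. Then $\phi\le G_k\le f_k$ for $k<l$, and (10) gives
$$G_{k+1}\ge(1-\theta_k)\big(1+\tfrac12\sin^2\omega_k\big)G_k\ge(1-\theta_k)\exp(\omega_k^2/10)\,G_k.$$
Consequently
$$F(x^k)\ge\frac n4\exp\Big(\frac1{10}\sum_{j<k}\omega_j^2\Big)\qquad(k<l). \tag{12}$$

By (7), $(H_0)$ holds with $k_0=0$. If $(H_i)$ holds and $i<I$, then (11) and the Cauchy-Schwarz inequality give
$$\sum_{k<k'}\omega_k^2\ge\frac{(J_i/8)^2}{l}\ge150\cdot16^i.$$
By (12), $F(x^k)\ge\frac n4\exp(15\cdot16^i)\ge P_{i+1}$ for $k'\le k<l$. Since $\xi_{k'}$ lies in block $i$, $(H_{i+1})$ holds with $k_{i+1}=k'$. By induction we reach $(H_I)$, a contradiction. $\square$

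## 3 Application to Affine-Scaling and Low-Complexity Algorithms

We now add up the costs of crossing the cells, to obtain the main result of the paper. The problem in it is fixed before the run is chosen, so it applies to every rule for selecting $\theta$ and $\beta$.

**Theorem 1** *There is an absolute constant $\kappa>0$ with the following property. For all $n$, $t$ and $\Theta$ with $4\le t\le\kappa\sqrt n$ and $\Theta\ge0$, there is a problem (P) with $n$ variables and a bounded two-dimensional feasible region such that every run that starts at $x(1/n)$, has total centering at most $\Theta$, and attains precision $t$ takes at least*
$$\kappa\min\Big\{n,\ \sqrt n\,t+\frac{nt^2}{1+\Theta}\Big\}$$
*steps. The same holds for runs starting at any $x(\mu)$ with $\mu\ge1/n$, or at the analytic center $x(\infty)$.*

**Proof:** Consider $(\mathrm P_J)$ for any $J$ satisfying (5). Stop the run when it first attains precision $t$, and let $K$ be its number of steps.

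We first locate the starting point. The point $w=q=1$ is feasible. Using it as $x'$ in (1) shows that the starting point has $N/w\le2n$, so $w\ge3/8$. If it had $q\le1/8$, a mark within $h_0$ of $\frac32\ln2$ would give $w\le8^{-1/2}\cosh h_0<3/8$. So its position is less than $\frac32\ln2$.

The starting point has $\rho=0$. By proposition 3 and induction, all iterates before the last are pressed.

The interval $(\frac32\ln2,T)$ has length at least $t/12$. The number of whole cells in it is therefore at least
$$M:=\frac t{25\ell}=\frac{\sqrt n\,t}{25BJ}.$$
For each such cell, take the first iterate to its right, and the last earlier iterate to its left. By proposition 2(a), the successor of the latter lies in the cell, within $\ell/50$ of its left end. The part of the run from this successor to the first iterate on the right is a crossing.

Crossings of different cells have no step in common, so
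$$K\ge M. \tag{13}$$
If $K<MJ^2/(2\cdot10^4)$, then more than $M/2$ of the crossings are short. By proposition 4 the total centering then exceeds $M/4$. Thus
$$\Theta\le\frac{\sqrt n\,t}{100BJ}\qquad\text{implies}\qquad K\ge\frac{J\sqrt n\,t}{5\cdot10^5B}. \tag{14}$$

It remains to choose $J$. Let
$$J^*:=\min\Big\{\frac{\sqrt n}{50B^2t},\ \frac{\sqrt n\,t}{100B(1+\Theta)}\Big\}.$$
For small $\kappa$, the first term is at least $4^7$. If $J^*\ge4^7$, let $J$ be the largest power of $4$ not exceeding $J^*$. Then (14) gives both $K=\Omega(\sqrt n\,t)$ and $K=\Omega(\min\{n,nt^2/(1+\Theta)\})$, and these imply the bound. If $J^*<4^7$, then $nt^2/(1+\Theta)=O(\sqrt n\,t)$, and the bound follows from (13) with $J=4^7$. $\square$

With $\Theta=0$ and $t=4$, the theorem concerns Dikin's method with arbitrary step lengths. The initial gap in $(\mathrm P_J)$ is below $1$. So, even from the analytic center, *no sequence of fewer than $\kappa n$ affine-scaling steps reduces the gap by a factor of 16*. Over a run of affine-scaling steps alone, no average ratio better than $1-\text{constant}/n$ can be guaranteed.

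The theorem also covers methods that, like that of Barnes, Chopra and Jensen [2], interrupt affine scaling to recenter at constant cost. With $C$ exact centering steps, placed anywhere, they need $\Omega(\min\{n,nt^2/(1+C)\})$ steps in the worst case.

The next result describes the runs that do achieve the low-complexity bound. We write $\hat X=\operatorname{diag}(\hat x)$.

**Theorem 2** *For every $C>0$ there is a $\kappa_C>0$ with the following property. Whenever $4\le t\le\kappa_C\sqrt n$, there is a problem (P) with $n$ variables on which every run from $x(1/n)$ that attains precision $t$ within $C\sqrt n\,t$ steps has*

*a) at least $\kappa_C\sqrt n\,t$ steps with $\theta\ge\kappa_C$; and*

*b) at least $\kappa_C\sqrt n\,t$ iterates $x$ for which $\hat x$ is on the central path and*
$$\max\big\{\|X^{-1}(x-\hat x)\|,\ \|\hat X^{-1}(x-\hat x)\|\big\}\le1/\kappa_C.$$

**Proof:** Let $J$ be the least power of $4$ exceeding both $4^7$ and $5\cdot10^5BC$. It depends only on $C$, and (5) holds if $\kappa_C$ is small. By the proof of theorem 1, a run on $(\mathrm P_J)$ with at most $C\sqrt n\,t$ steps contains more than $\sqrt n\,t/(50BJ)$ short crossings, in different cells.

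Each of these has fewer than $J^2/10^4$ steps and total centering above $1/2$. So it contains a step with $\theta\ge1/J^2$, which proves (a).

Each also contains a pressed iterate $x$, positioned in its cell, with $F(x)<P_I$. The cost of $x$ lies strictly between $0$ and that of $x(1/n)$, so $\hat x=x(\mu)$ for some $\mu>0$. The point $\hat x$ is pressed too.

By proposition 2(a), both points have $|\eta-1|\le\ell^2$. Hence $F(\hat x)\le2n\le P_I$, and $x-\hat x=\lambda v$ with $|\lambda|\le2\ell^2\sqrt q$. At any pressed point, $\|X^{-1}v\|\le f+N/w\le2f$. Both norms in (b) are therefore at most $4\ell^2P_I=2B^2J^5$, which depends only on $C$. $\square$

We can now return to Todd's algorithm. Let $\bar d_\alpha$ be the shortest vector of the form $e_p-\beta\bar c_p$. The algorithm moves a distance $.2$ in the scaled space. It moves along $\bar d_\alpha$ if $\|\bar d_\alpha\|\ge\Delta$, and along $-\bar c_p$ otherwise. For $\Delta=.3$ [12] or $\Delta=.25$ [13], it attains precision $t$ from $x(1/n)$ in $O(\sqrt n\,t)$ iterations.

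**Corollary 1** *There is an absolute constant $\kappa'>0$ such that, whenever $4\le t\le\kappa'\sqrt n$, there is a problem with $n$ variables on which Todd's algorithm, with $\Delta=.3$ or $.25$ and started at $x(1/n)$, takes at least $\kappa'\sqrt n\,t$ centering steps before attaining precision $t$.*

**Proof:** Its affine-scaling steps have $\theta=0$, and its centering steps have $\theta=.2/\|\bar d_\alpha\|\le.8$. So it generates a run, and theorem 2(a) applies. $\square$

Thus the bound of three centering steps per affine-scaling step in [13] has the right order in the worst case. The self-centering seen there on random problems does not hold in general, even from an exactly central start.

Some restriction on $\theta$ is needed for our examples. In two dimensions, at a point where $e_p$ and $\bar c_p$ are independent, unrestricted real coefficients would reach any strictly feasible point in one step. The theorems also make no claim about primal-dual or higher-order directions.

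## 4 Convergence Rate

We now show that a prescribed amount of centering can be spent efficiently on any problem (P). The method is a damped barrier method whose target moves at every step. Its iteration count is that of the long-step methods in [7, 8], and the final counting argument follows theirs. The additional task is to bound the total centering with no logarithmic loss.

Write $z(\tau):=x(1/\tau)$. Fix $\nu\ge1/\sqrt n$, and let $\bar\nu:=\min\{1,\nu\}$. Start from $\tau_0=n$ and $x^0=z(\tau_0)$. With $X$, $e_p$ and $\bar c_p$ computed at $x^k$, set
$$\begin{aligned}g^k&:=e_p-(1+\nu)\tau_k\bar c_p,&\qquad\theta_k&:=\frac1{8\max\{1+\nu,\|g^k\|^2\}},\\ x^{k+1}&:=x^k+\theta_kXg^k,&\tau_{k+1}&:=(1+\nu\theta_k)\tau_k.\end{aligned} \tag{15}$$
Since $\|\theta_kg^k\|^2\le\theta_k/8\le1/64$, these are steps of the form (2). Let $s_k:=\theta_0+\dots+\theta_{k-1}$.

The iterates need not be nearly centered, but their costs keep up with the central path.

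**Proposition 5** *The iterates of (15) satisfy $\tau_l\,c^T(x^l-z(\tau_l))\le C_1n\bar\nu$ for all $l$, where $C_1$ is an absolute constant.*

**Proof:** Let $E^k$ be the vector of errors $E_j$ in step $k$. Put $r^0:=0$ and $r^{k+1}:=(1-\theta_k)r^k+E^k$, so that $r^k\ge0$. By (4) and induction,
$$\sum_j\frac{v_j}{x_j^k}=(\tau_kc+r^k)^Tv\qquad\text{whenever }Av=0. \tag{16}$$

Fix $l$, and let $z:=z(\tau_l)$ and $R_k:=z^Tr^k$. For a given $k\le l$, write $u_j:=z_j/x_j^k$ and $\lambda:=\tau_k/\tau_l\le1$. Then (16) and (1) give
$$\sum_ju_j=n+(\tau_kc+r^k)^T(z-x^k),\qquad\sum_j\frac1{u_j}=n+\tau_lc^T(x^k-z).$$
Add $\lambda$ times the second equation to the first, and use $(r^k)^Tx^k\ge0$. This yields
$$\sum_j\Big(\sqrt{u_j}-\sqrt{\lambda/u_j}\Big)^2\le n(1-\sqrt\lambda)^2+R_k. \tag{17}$$
If $u_j\ge1$ then $\sqrt{\lambda/u_j}\le1$. Hence $\max_ju_j\le2\big(1+n(1-\sqrt\lambda)^2+R_k\big)$.

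Since $x^{k+1}\ge x^k/2$, we have
$$z^TE^k\le2\|\theta_kg^k\|^2\max_ju_j\le\frac{\theta_k}4\max_ju_j.$$
Also $1-\sqrt\lambda\le\min\{1,\nu(s_l-s_k)\}$ and $n\bar\nu^2\ge1$. So, for $k<l$,
$$R_{k+1}\le\Big(1-\frac{\theta_k}2\Big)R_k+\frac{\theta_k}2\,n\bar\nu^2\big(2+(s_l-s_k)^2\big).$$
As $R_0=0$, it follows that
$$R_l\le n\bar\nu^2\sum_{k<l}\frac{\theta_k}2\exp\Big(-\frac{s_l-s_{k+1}}2\Big)\big(2+(s_l-s_k)^2\big)=O(n\bar\nu^2).$$
For the last equality, note that $\theta_k\le1/8$, so the sum is at most a constant times $\int_0^\infty(2+s^2)\exp(-s/2)\,ds$.

Finally take $k=l$, and let $\gamma_j:=|\sqrt{u_j}-1/\sqrt{u_j}|$. Then $1/u_j-1\le\gamma_j+\gamma_j^2$, and (17) gives $\sum_j\gamma_j^2\le R_l$. Therefore
$$\tau_lc^T(x^l-z)=\sum_j\Big(\frac1{u_j}-1\Big)\le\sqrt{nR_l}+R_l=O(n\bar\nu).\qquad\square$$

**Theorem 3** *Let (P) and its dual be strictly feasible, and let $t\ge1$ and $\Theta>0$. For a suitable $\nu$, depending only on $n$, $t$ and $\Theta$, method (15) attains precision $t$ from $x(1/n)$ with total centering at most $\Theta$ in*
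$$O\Big(\sqrt n\,t+\frac{nt^2}\Theta\Big)$$
*steps.*

**Proof:** By proposition 5, the gap of $x^k$ is at most $(1+C_1)n/\tau_k$. So we may stop at the first $K$ with $\tau_K\ge(1+C_1)2^tn$. Since $\nu\theta_k\le1/8$, we have $\ln(\tau_K/\tau_0)=O(t)$ and $\ln(\tau_{k+1}/\tau_k)\ge\nu\theta_k/2$. Thus $s_K\le C_2t/\nu$ for an absolute constant $C_2$.

Choose $\nu:=\max\{1/\sqrt n,\ C_2t/\Theta\}$. Then $s_K\le\Theta$, and it suffices to prove $K=O(n\nu t)$.

Let $\tau'_k:=(1+\nu)\tau_k$ and $D:=\tau_kc^T(z(\tau_k)-z(\tau_k'))$. By (1), the ratios $z_j(\tau_k')/z_j(\tau_k)$ sum to $n-D$, and their reciprocals sum to $n+(1+\nu)D$. The product of these sums is at least $n^2$, so $D\le n\nu/(1+\nu)\le n\bar\nu$. With proposition 5, this gives
$$c^T(x^k-z(\tau_k'))\le(1+C_1)n\bar\nu/\tau_k. \tag{18}$$

Let $\Phi(x,\tau)\ge0$ be the excess of $\tau c^Tx-\sum_j\ln x_j$ over its minimum. This function is convex in $\tau$, with derivative $c^T(x-z(\tau))$. Hence (18) gives $\Phi(x^0,\tau_0')=O(n\nu)$. Since $(1+\nu)\bar\nu\le2\nu$, it also gives
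$$\Phi(x^{k+1},\tau'_{k+1})-\Phi(x^{k+1},\tau'_k)\le2(1+C_1)n\nu^2\theta_k.$$
On the other hand, $-\ln(1+a)\le-a+a^2$ for $|a|\le1/2$, so
$$\Phi(x^{k+1},\tau_k')-\Phi(x^k,\tau_k')\le-\theta_k(1-\theta_k)\|g^k\|^2\le-\tfrac12\theta_k\|g^k\|^2.$$
Summing these inequalities shows that $\sum_{k<K}\theta_k\|g^k\|^2=O(n\nu+n\nu^2s_K)=O(n\nu t)$. By the definition of $\theta_k$, and since $\nu\ge1/\sqrt n$,
$$K\le8(1+\nu)s_K+8\sum_{k<K}\theta_k\|g^k\|^2=O(n\nu t).\qquad\square$$

For $4\le t\le\kappa\sqrt n$, theorems 1 and 3 determine the worst-case number of steps of the best run with total centering at most $\Theta$. It is of exact order $\sqrt n\,t+nt^2/\Theta$ whenever $\Theta\ge t^2$. For fixed $t$, it is of exact order $\sqrt n+n/\Theta$ for all $\Theta\ge1$.

When $t$ grows and $1\le\Theta\ll t^2$, our bounds are of orders $n$ and $nt^2/\Theta$, and we have not closed this gap. Our construction charges at most a constant number of steps to each constraint, so a lower bound above order $n$ would need a different one.
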